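# Expert-in-the-loop Reinforcement Learning on a Takeover Budget: Near-Minimax Regret for Bellman-Complete Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In Expert-in-the-loop Reinforcement Learning, a guardian overrides the actions that it rejects and shows what an expert would do instead. We determine how much return a learner must give up in order to limit these takeovers. The environment is an episodic MDP with state coverability $\kappa$. The learner has a finite Bellman-complete class of actor-critic pairs, with bounded action densities and log-size $L$. It competes with the best policy in the class that has an exact critic and whose actions, at every state, are safe, are accepted by the guardian, and have expert probability at least $\eta$. No model of the expert is assumed.

Put $D=\kappa L/\eta$. For the likelihood-threshold guardian of Expert Guided Policy Optimization, the minimax regret over $T$ episodes with $N\ge\widetilde\Omega(L/\eta)$ expected takeovers is
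$$\min\{T,\ \sqrt{DT}+DT/N\},$$
up to factors polylogarithmic in $T$ and the horizon. The number of actions does not appear. If the learner may ask for a takeover, the upper bound extends to every fixed switching rule, with an extra factor $\sqrt L$ in the square-root term only.

## 1 Introduction

Reinforcement Learning (RL) improves a policy by trying new actions, and on a physical system some of those actions cause damage. A common remedy is the one used in driving schools: an instructor watches and takes the controls when needed. Peng et al. [1] formalize this as Expert-in-the-loop RL (ERL). In their method, Expert Guided Policy Optimization (EGPO), a guardian takes over whenever the expert's probability of the proposed action is below a level $\eta$.

Their experiments suggest that an agent trained in this way learns quickly, needs less and less help, and becomes safer than its instructor. Their theorem covers a smaller part of this picture. It bounds the discounted risk of one guarded episode, so the total number of failures may grow linearly with training time. It says nothing about return, about the number of takeovers, or about the agent once the guardian is removed.

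The central question of ERL therefore remains: *how many takeovers does it take to learn a good autonomous policy?* There are three obstacles.

- The expert may be stochastic, suboptimal, and impossible for the learner to represent. A single demonstration then rules out no policy.
- In a large action space, a single veto may rule out almost nothing.
- Optimistic exploration favors policies of high return, including those that the guardian rejects.

We answer the question with an algorithm that we call *Vote Guided Policy Optimization* (VGPO). It takes a weighted vote among its hypotheses at each state. It risks a veto only on actions with enough votes, and it asks for a demonstration only where the vote is scattered. In both cases a takeover makes a guaranteed amount of progress.

All results assume a finite Bellman-complete class that contains a policy compliant with the guardian at every state (Section 3.1). The contributions are as follows.

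1. Under the switch of EGPO, VGPO has regret $\widetilde O(\sqrt{DT}+DT/N)$ when it may incur $N\ge\widetilde\Omega(L/\eta)$ takeovers and unsafe steps in expectation. A slightly weaker bound holds for any fixed switch that grants takeovers on request (Theorem 1).
2. No algorithm does better in the worst case, up to logarithmic factors, in any of $\kappa,L,\eta,T,N$ (Theorem 2).
3. Under the switch of EGPO, $\widetilde O(D/\alpha)$ takeovers yield an unguarded policy that is $\alpha$-optimal in expectation. Longer training makes its failure probability as small as desired, while the number of takeovers grows only polylogarithmically (Corollary 3).

## 2 Related Work

**Safe RL.** Xiong et al. [2] obtain square-root regret and violation bounds for step-wise constraints in tabular MDPs. Sridharan and Yoo [3] study unknown constraints drawn from a known class. Bennett et al. [4] learn safely from binary safety labels with function approximation. They need a realizable safety class, a known safe policy and a bounded disagreement coefficient, and their label count grows with the number of actions. We need none of these, but we do rely on a guardian that watches every step. A product trade-off between two kinds of error first appeared in apple tasting [5], and our thresholded vote comes from that line of work.

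**Learning from Demonstration.** Interactive imitation [6, 7] and RL with expert queries [8] aim to match the expert, typically by representing its policy or its value function. Our benchmark can be better than the expert, and we represent neither. Joshi et al. [9] raise the weights of hypotheses that agree with a demonstration. Our demonstration update is in that spirit, but it needs the expert to agree with the benchmark only with probability $\eta$.

**Human-in-the-loop RL.** Blocking or penalizing unwanted actions is studied in [10, 11, 12], and Pronovost et al. [13] describe the set of policies that minimize interventions. These works do not give the optimal number of interventions.

The closest earlier result is Kosoy's delegative RL [14]. From it we take the assumption that the advisor plays an optimal action with some minimum probability. Kosoy treats finite MDPs without resets or monitoring, which is harder in those respects. Her hypotheses describe the advisor as well as the environment. Her regret has exponent $3/4$ in the effective horizon and is polynomial in the numbers of hypotheses and actions. Plaut et al. [15] match a mentor without resets, under a local generalization assumption.

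**RL with function approximation.** Our test on critics is that of GOLF [16]. Coverability, and the potential argument at the end of Lemma 9, are due to Xie et al. [17]. The new ingredients are the demonstration update, the level search, and the use of coverability to bound the return lost by avoiding vetoes.

## 3 Vote Guided Policy Optimization

### 3.1 The Guardian and the Main Theorem

**Environment.** The learner plays $T\ge2$ episodes of an unknown MDP with horizon $H$ and fixed initial state $s_1$. States and actions lie in standard Borel spaces, and a state includes its step number. Rewards are nonnegative and sum to at most $1$ along any trajectory.

Policies are densities with respect to a $\sigma$-finite measure $\nu$ on actions. The learner's candidate policies have density at most $1$. This is automatic for counting measure, and it is also used implicitly in the proof in [1]. For continuous actions with densities bounded by $B$, replace $\nu$ by $B\nu$, which replaces $\eta$ by $\eta/B$.

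**Guardian.** The guardian consists of an expert $\mathcal E(\cdot|s)$ and a switch given by sets $\mathcal A_0(s)$. Both are unknown to the learner. A proposal in $\mathcal A_0(s)$ is executed. Any other proposal causes a *takeover*, in which a fresh sample from $\mathcal E(\cdot|s)$ is executed and shown to the learner.

Fix a known $\eta\in(0,1]$. The *likelihood switch* of [1] is
$$\mathcal A_0(s)=\mathcal A_\eta(s):=\{a:\mathcal E(a|s)\ge\eta\}.$$
It satisfies $\nu(\mathcal A_\eta(s))\le1/\eta$. For any other switch, we give the learner an extra proposal $\bot$ that is always rejected.

**Incidents.** An unknown function $I(s,a)\in\{0,1\}$ marks unsafe actions, and its value is observed for executed actions. If there is no such signal, take $I\equiv0$. An *incident* is a step with a takeover or an unsafe executed action. A pair $(s,a)$ is *clear* if $a\in\mathcal A_0(s)$ and $I(s,a)=0$.

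A policy $\pi$ is *compliant* if, whenever $\pi(a|s)>0$, the pair $(s,a)$ is clear and $\mathcal E(a|s)\ge\eta$. Under the likelihood switch, the second requirement follows from the first.

**Function approximation.** The learner has a finite set $\mathcal F$ of actor-critic pairs $f=(\pi_f,Q_f)$ with $Q_f\in[0,1]$. Let $V_f(s)=\int\pi_f(a|s)Q_f(s,a)\,d\nu(a)$, with $V_f=0$ after step $H$. The Bellman error is
$$\Delta_f(s,a)=Q_f(s,a)-\mathbb E[r+V_f(s')\mid s,a].$$

**Assumption 1 (Completeness).** The learner knows a finite class $\mathcal G$ of $[0,2]$-valued functions that contains every $Q_f$. For each $f$, some $g_f\in\mathcal G$ equals $Q_f-\Delta_f$ on clear pairs.

**Assumption 2 (Benchmark).** Some $f\in\mathcal F$ has a compliant policy and satisfies $\Delta_f=0$ on clear pairs.

Let $f^*$ maximize $V_f(s_1)$ among the pairs in Assumption 2. Then $V^*=V_{f^*}(s_1)$ is the expected return of $\pi_{f^*}$ without a guardian.

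For example, suppose that the true MDP lies in a finite model class and that a finite policy class contains a compliant policy. Pair each policy with its action-value function in each model, and let $\mathcal G$ contain the Bellman backups of all these pairs in all models. Both assumptions then hold, and $V^*$ is the return of the best compliant policy in the class.

**Coverability.** Define the state measure
$$d_f(B)=\sum_{h=1}^H\mathbb P^{\pi_f}\big(s_h\in B,\ (s_i,a_i)\text{ is clear for all }i<h\big).$$
Let $\mu$ be a measure with $\mu\ge d_f$ for all $f$, and let $\kappa\ge1$ be its total mass. This is state coverability [17], summed over steps and restricted to behavior that the guardian permits. One can take $\kappa$ to be at most the number of states, and at most $Hd$ when the transition kernel has rank $d$.

**Performance.** Let $Y_t$ be the total reward of episode $t$ if it has no incident, and $0$ otherwise. Define
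$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T(V^*-Y_t).$$
The learner thus gets no credit for an episode in which the expert helped. Finally, put
$$\ell=\ln(2HT),\qquad L=\ln(2|\mathcal F||\mathcal G|HT^2),\qquad D=\kappa L/\eta .$$

**Theorem 1 (Regret on a takeover budget).** *There is an absolute constant $C$ with the following property. Let Assumptions 1 and 2 hold, and let $N\ge C\ell L/\eta$. Then VGPO has at most $N$ incidents in expectation. Under the likelihood switch,*
$$\mathrm{Reg}\le C\ell^{3/2}\Big(\sqrt{DT}+\frac{DT}{N}\Big)+CN .$$
*Under an arbitrary switch with $\bot$ available, the same bound holds with $\sqrt{LDT}$ in place of $\sqrt{DT}$.*

The proof is in Appendix A. VGPO does not need to know $\kappa$. If $\kappa$ is known, the term $CN$ can be absorbed into the others by capping the budget at $\max\{\sqrt{DT},C\ell L/\eta\}$.

### 3.2 Learning from Vetoes and Demonstrations

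Fix a threshold $\tau\le\eta/10$, which will be of order $\ell L/N$. Given a probability vector $w$ on $\mathcal F$ and a state $s$, define
$$\bar\pi(a)=\sum_fw(f)\pi_f(a|s),\qquad \theta(a)=\min\{1,\tau/\bar\pi(a)\},$$
$$m_f=\int\theta(a)\pi_f(a|s)\,d\nu(a),\qquad m=\sum_fw(f)m_f=\int\min\{\bar\pi,\tau\}\,d\nu ,$$
where $\theta(a)=1$ if $\bar\pi(a)=0$.

An action is *popular* if $\bar\pi(a)\ge\tau$. The state is *contested* if $m\ge10\tau/\eta$. At an uncontested state,
$$\tau\,\nu(\text{popular})+\bar\pi(\text{unpopular})=m<10\tau/\eta\le1.\tag{1}$$
So popular actions exist, they have measure at most $10/\eta$, and little of the vote lies elsewhere.

At a contested state the learner makes a *request* by proposing $\bot$. Under the likelihood switch, it instead draws its proposal from the density $\min\{\bar\pi,\tau\}/m$. This density is at most $\eta/10$, so the proposal is rejected with probability at least $9/10$.

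The vector $w$ is derived from unnormalized weights $\omega$. These have two updates, each applied to all of $\mathcal F$.

- **Veto update.** If a popular action $a$, proposed at an uncontested state $s$, causes an incident, set $\omega(f)=0$ for every $f$ with $\pi_f(a|s)>0$.
- **Demonstration update.** If a request at $s$ is answered with the expert action $b$, set
$$\omega(f)\leftarrow\omega(f)\,\big(1+\theta(b)\pi_f(b|s)\big)\big(1-\eta m_f/2\big).\tag{2}$$

Rule (2) is a bet. Each hypothesis pays a fee and collects if the expert chooses one of its actions. The bet is favorable to a compliant policy. It loses on average over the hypotheses, whatever the expert does, because the vote is scattered.

### 3.3 Optimism without Abusing the Guardian

Always running the hypothesis of highest value could cost one veto per hypothesis. VGPO instead samples among all hypotheses whose value exceeds a *level* $u$, so that they share the vetoes. It lowers the level when their total weight collapses.

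Each such restart is expensive, so the level must fall quickly, but it must not stay below $V^*$. We keep a ceiling $U$, initially $1$, and put $u_0=1$. In episode $t$, given the earlier levels $u_1,\dots,u_{t-1}$, define
$$\Gamma=1+\sum_{i=0}^{t-1}(u_i-U),\qquad u=U-\frac{\Gamma}{t+1}.\tag{3}$$
The quantity $\Gamma$ is the credit earned by having aimed above the present ceiling. Every restart multiplies it by at least $3/2$.

VGPO keeps *explorer* weights $\omega$ and *fallback* weights $\omega'$, both initially $1$. The fallback votes with $w\propto\omega'$ on all of $\mathcal F$. It makes a request at contested states. Elsewhere it draws its proposal from $\bar\pi$ conditioned on being popular. It applies its own updates to $\omega'$ immediately.

Let $\delta=1/(HT^2)$. Episode $t$ proceeds as follows.

1. **Choose the level.** Compute $u$ by (3). Let $\mathcal F_t$ be the set of undiscarded pairs with $V_f(s_1)\ge u$. While $\sum_{f\in\mathcal F_t}\omega(f)<\delta$, *restart*: set $U\leftarrow u$ and $\omega\equiv1$, and recompute $u$ and $\mathcal F_t$. Then put $u_t=u$, and let $w_t\propto\omega$ on $\mathcal F_t$.

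2. **Explore.** Draw $f_t\sim w_t$. At each state $s$, vote with $w_t$.
   - If $s$ is contested, make a request and stop exploring.
   - Otherwise draw $a\sim\pi_{f_t}(\cdot|s)$. If $a$ is unpopular, stop exploring without proposing it.
   - If $a$ is popular, propose it. If there is an incident, stop exploring. If not, *record* $(s,a,r,s')$ and continue.

   The fallback handles all remaining steps of the episode.

3. **Update.** Apply the explorer's veto or demonstration update to $\omega$, if there is one. Let $\mathcal L(g,f)=\sum(g(s,a)-r-V_f(s'))^2$, summed over all steps recorded so far. Permanently discard from the explorer every $f$ with
$$\mathcal L(Q_f,f)>\min_{g\in\mathcal G}\mathcal L(g,f)+4L.$$

If every pair has been discarded, the fallback plays all remaining episodes. Otherwise the loop in step 1 terminates, because $\Gamma$ grows geometrically and $u$ eventually becomes nonpositive.

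## 4 Optimality and Consequences

### 4.1 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Let $n\ge1$ be an integer, let $Z\ge8$ be a power of two, and let $\log_2Z+2\le H\le Z$. Let $0\le\epsilon<\eta\le1/4$, $T\ge D_0:=nZ/\eta$ and $N>0$. There is a family of finite instances, sharing the same $\mathcal F$, $\mathcal G$ and transitions, such that:*

- *each instance uses the likelihood switch and satisfies Assumptions 1 and 2;*
- *$\kappa\le3Z$ and $L=O(n\ell)$;*
- *at every state, the expert acts unsafely with probability at most $\epsilon$.*

*Every learner with at most $N$ expected takeovers on each instance has, on some instance,*
$$\mathrm{Reg}\ge\frac1{256}\min\Big\{T,\ \sqrt{D_0T}+\frac{D_0T}{N}\Big\}.$$
*This holds even if the learner may use $\bot$ and is credited with the expert's rewards. If $\epsilon>0$, it also holds for every learner with at most $\epsilon N$ expected unsafe executed actions on each instance.*

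The proof is in Appendix B. In these instances $D=O(\ell D_0)$, so Theorems 1 and 2 agree up to powers of $\ell$ for the likelihood switch. For arbitrary switches they agree in the same sense when $N\le\sqrt{\kappa T/\eta}$, and within a further factor $\sqrt L$ otherwise.

In particular, optimal regret requires about $\sqrt{DT}$ takeovers in the worst case. A learner cannot both stop triggering the guardian and keep improving.

### 4.2 Training and Test-time Safety

After training, choose $t$ uniformly from $\{1,\dots,T\}$. Deploy, without a guardian, the behavior that VGPO would follow from the start of episode $t$.

**Corollary 3.** *Assume the hypotheses of Theorem 1 and the likelihood switch. Expectations and probabilities below include the randomness of training.*

*(a) The deployed policy has expected return at least $V^*-\mathrm{Reg}/T$. It takes an unsafe action in an episode with probability at most $N/T$. Hence, for $\alpha,\beta\in(0,1)$, return $V^*-\alpha$ and failure probability $\beta$ are reached with*
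$$N=\widetilde O(D/\alpha),\qquad T=\widetilde O\big(D/\alpha^2+D/(\alpha\beta)\big),$$
*where $\widetilde O$ hides factors polylogarithmic in $H,D,1/\alpha,1/\beta$.*

*(b) Suppose also that $\nu$ is counting measure and that the expert acts unsafely with probability at most $\epsilon<\eta$ at every state. Then the expected number of unsafe actions during the whole of training is at most $\epsilon N$.*

*Proof.* (a) Couple the deployed episode with training episode $t$. They coincide unless the training episode has an incident. Averaged over $t$, this has probability at most $N/T$. The bound on return follows because rewards are nonnegative. Now apply Theorem 1.

(b) An unsafe action has expert probability at most $\epsilon<\eta$, so the switch rejects it. Unsafe actions therefore occur only during takeovers, with probability at most $\epsilon$ each. ∎

### 4.3 The Role of the Demonstration

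Suppose that a rejected action is replaced by a fixed default action instead of an expert sample. Consider the first family in Appendix B with any number $K\ge1/\eta$ of candidate actions. The expert's coin then disappears from the proof, which goes through with $1/K$ in place of $\eta$. For $T\ge nZK$ and $N\le T$, it gives regret $\Omega(\min\{T,nZKT/N\})$.

Vetoes alone therefore cost the size of the action space. Demonstrations reduce this cost to $1/\eta$, even when the expert cannot be modelled.

## 5 Conclusion

Under completeness, coverability and a compliant benchmark, a budget of $N$ takeovers adds about $DT/N$ to the regret, and this is unavoidable. The result is statistical: VGPO enumerates its class and needs to know $\eta$. Efficient implementations remain open. So do guardians that sometimes reject the benchmark, and the factor $\sqrt L$ for arbitrary switches.

## A Proof of the Main Theorem

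***Notation.*** Constants in $O(\cdot)$ are absolute. A *phase* is a maximal run of episodes with no restart between them. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on everything before $f_t$ is drawn.

The recorded steps of episode $t$ are its first $\sigma_t$ steps. With $\Delta^+=\max\{\Delta,0\}$, define
$$e_t=\min\Big\{1,\sum_{h\le\sigma_t}\Delta^+_{f_t}(s_h,a_h)\Big\},$$
$$z_{t,f}=\min\Big\{1,\sum_{h\le\sigma_t}\Delta_f(s_h,a_h)^2\Big\},\qquad z_t=\sum_fw_t(f)z_{t,f}.$$
If an episode begins with every pair discarded, set $V_{f_t}(s_1)=e_t=z_t=0$.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $x$ with probability at most $1/x$.

***Lemmas.*** Lemmas 4–7 control the weights and the number of incidents. Lemmas 8 and 9 control the return.

**Lemma 4 (Every update makes progress).** *Consider an update computed from $w$, and let $R(f)$ be the factor by which it multiplies the weight of $f$.*

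*(a) If $w'$ is a probability vector with $w/2\le w'\le2w$, then $\sum_fw'(f)R(f)\le1-\tau/2$.*

*(b) A veto update has $R(f^*)=1$. A demonstration update has $R(f^*)>0$ and $\mathbb E_b[1/R(f^*)]\le1$.*

*Proof.* (a) Densities are at most $1$, so a veto update removes $w$-mass at least $\bar\pi(a)\ge\tau$. It therefore removes $w'$-mass at least $\tau/2$.

For a demonstration update, $R(f)\le1+\theta(b)\pi_f(b|s)-\eta m_f/2$. We have $\theta(b)\bar\pi(b)\le\tau$ and $m\ge10\tau/\eta$. So the $w'$-average is at most $1+2\tau-\eta m/4\le1-\tau/2$.

(b) A proposal that causes an incident is not clear, so it has density zero under $\pi_{f^*}$.

For a demonstration, let $X=\theta(b)\pi_{f^*}(b|s)\in[0,1]$. Compliance gives
$$\mathbb EX=\int\theta\,\pi_{f^*}\,\mathcal E\,d\nu\ge\eta m_{f^*}.$$
Since $1/(1+X)\le1-X/2$, we get $\mathbb E[1/(1+X)]\le1-\eta m_{f^*}/2$. Divide by $1-\eta m_{f^*}/2\ge1/2$. ∎

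**Lemma 5 (Good event).** *There is an event $\Omega$ of probability at least $1-2/(HT)$ on which the following hold at all times.*

*(a) The pair $f^*$ is not discarded, and $\omega(f^*),\omega'(f^*)\ge\delta$.*

*(b) Every $f\in\mathcal F_t$ has $\sum\Delta_f(s,a)^2\le16L$, where the sum is over the steps recorded before episode $t$.*

*Proof.* Whether a step is recorded is determined before its outcome $(r,s')$ is drawn, and recorded pairs are clear. Fix $f\in\mathcal F$ and $g\in\mathcal G$. On the $k$th recorded step put
$$d_k=(g-g_f)(s,a),\qquad \xi_k=r+V_f(s')-g_f(s,a).$$
Conditionally on the past and on $(s,a)$, the variable $\xi_k$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, $\exp(\frac12\sum d_k\xi_k-\frac18\sum d_k^2)$ is a supermartingale.

Thus, outside an event of probability $|\mathcal F||\mathcal G|e^{-L}=\delta/2$, for all $f,g$ and at all times,
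$$\mathcal L(g,f)-\mathcal L(g_f,f)=\sum d_k^2-2\sum d_k\xi_k\ge\tfrac12\sum d_k^2-4L .$$
Since $Q_{f^*}=g_{f^*}$ on the data, $f^*$ passes every test. Taking $g=Q_f$ for a pair that passed the latest test gives (b).

By Lemma 4(b), $1/\omega(f^*)$ is a supermartingale from the start of any phase until the next restart. Likewise $1/\omega'(f^*)$ is a supermartingale throughout. A union bound over the $T$ possible starting episodes and the fallback costs $(T+1)\delta$. The total failure probability is at most $(T+\frac32)\delta\le2/(HT)$. ∎

**Lemma 6 (Level search).** *Within a phase, $\mathcal F_{t+1}\subseteq\mathcal F_t$. On $\Omega$ there are $O(\ell)$ phases, and $\sum_{t=1}^T(V^*-u_t)\le2$.*

*Proof.* Initially $\Gamma=1$. A restart in episode $t$ lowers $U$ by $\Gamma/(t+1)$, so it multiplies $\Gamma$ by $1+t/(t+1)\ge3/2$. Completing episode $t$ multiplies $\Gamma$ by $t/(t+1)$. Hence $\Gamma$ stays positive, and $\Gamma/(t+1)$ decreases within a phase. The level therefore rises within a phase, which proves the inclusion.

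On $\Omega$, a level $u\le V^*$ never causes a restart, because $f^*$ alone supplies weight $\delta$. So $U\ge V^*\ge0$ at all times. Suppose there are $k$ restarts in total. When $u_T$ is chosen,
$$(3/2)^k/T\le\Gamma\le1+T,$$
so $k=O(\ell)$.

Positivity of $\Gamma$ after episode $T$ says that $\sum_{t=1}^T(U-u_t)<2-U$ for the final value of $U$. Since $U\ge V^*\ge0$, the last claim follows. ∎

**Lemma 7 (Potential).** *On $\Omega$, the two voters make $O(\ell L/\tau)$ updates in total, and $\sum_tz_t=O(\ell L^2)$.*

*Proof.* Let $\gamma=16L+1$, and let $\omega_t$ be the explorer weights used in episode $t$. Define
$$\psi_t(f)=2^{-\sum_{i<t}z_{i,f}/\gamma},\qquad\Phi_t=\sum_{f\in\mathcal F_t}\omega_t(f)\psi_t(f).$$
By Lemma 5(b), both $\psi_t$ and $\psi_{t+1}$ lie in $[1/2,1]$ on $\mathcal F_t$. Hence $\Phi_t\ge\delta/2$. Moreover, the probability vectors on $\mathcal F_t$ proportional to $\omega_t\psi_t$ and to $\omega_t\psi_{t+1}$ are both within a factor $2$ of $w_t$. At the start of a phase, $\Phi_t\le|\mathcal F|$.

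Suppose that $t$ and $t+1$ lie in the same phase. We pass from $\Phi_t$ to $\Phi_{t+1}$ in three steps.

1. Replace $\psi_t$ by $\psi_{t+1}$. Since $2^{-x}\le1-x/2$ on $[0,1]$, this multiplies the sum by at most $1-z_t/(4\gamma)$.
2. Apply the update, if there is one. By Lemma 4(a), this multiplies the sum by at most $1-\tau/2$.
3. Restrict the sum to $\mathcal F_{t+1}$. This cannot increase it.

Since $\ln(2|\mathcal F|/\delta)\le L$, each phase has at most $2L/\tau+1$ updates and contributes at most $4\gamma L+1$ to $\sum_t z_t$. The added ones account for the last episode of the phase. By Lemma 6 there are $O(\ell)$ phases.

The total fallback weight starts at $|\mathcal F|$ and stays at least $\delta$. Each fallback update multiplies it by at most $1-\tau/2$. So the fallback makes at most $2L/\tau$ updates. ∎

**Lemma 8 (One episode).** *Let $A_t$ be the event that the explorer makes a request or a veto update in episode $t$. Then*
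$$\mathbb E_t[V_{f_t}(s_1)-Y_t]\le4\,\mathbb E_te_t+2\,\mathbb P_t(A_t)+20\kappa\tau/\eta .$$

*Proof.* The claim is trivial if every pair has been discarded. Otherwise condition also on $f_t=f$.

Let $\rho$ be the first $h\le\sigma_t$ at which $\sum_{i\le h}\Delta_f^+(s_i,a_i)\ge1$. If there is no such $h$, let $\rho=\sigma_t$. For $h\le\min\{\sigma_t+1,H\}$, let $a_h$ denote the explorer's draw from $\pi_f(\cdot|s_h)$. At a contested state, imagine that this draw is made and ignored. Put $q_h=Q_f(s_h,a_h)$ and $q_{H+1}=0$.

The event $\{h\le\rho\}$ is determined by the history up to $a_h$. On that event,
$$q_h=\Delta_f(s_h,a_h)+\mathbb E[r_h+q_{h+1}\mid\text{history up to }a_h].$$
Telescoping gives
$$V_f(s_1)=\mathbb E\Big[\sum_{h\le\rho}\Delta_f(s_h,a_h)\Big]+\mathbb E\Big[\sum_{h\le\rho}r_h+q_{\rho+1}\Big].$$

The first bracket is at most $2e_t$, because $\Delta_f\le1$. The second equals $Y_t$ if $\rho=H$, and it is at most $2$ otherwise. If $\rho<H$, then $\sigma_t<H$ or $e_t=1$. Averaging over $f$, we obtain
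$$\mathbb E_t[V_{f_t}(s_1)-Y_t]\le4\,\mathbb E_te_t+2\,\mathbb P_t(\sigma_t<H).$$

If $\sigma_t<H$, then either $A_t$ occurs or the explorer draws an unpopular action at an uncontested state. Given $f_t=f$, the expected visit measure of the states met while exploring is at most $d_f\le\mu$. By (1), the second possibility has probability at most
$$\int_{\text{uncontested}}\sum_fw_t(f)\,\pi_f(\text{unpopular}\mid s)\,d\mu(s)\le10\kappa\tau/\eta .\qquad∎$$

**Lemma 9 (Bellman errors).** *For any switch, $\mathbb E\sum_te_t=O(\ell^{3/2}\sqrt{LDT})$. For the likelihood switch, $\mathbb E\sum_te_t=O(\ell^{3/2}\sqrt{DT})$.*

*Proof.* For $1\le j\le j_0:=\lceil\log_2(HT)\rceil$, let
$$B_{f,j}=\{(s,a):2^{-j}<\Delta_f(s,a)\le2^{1-j}\}.$$
In episode $t$, *mark at scale $j$* the first $2^j$ recorded steps that lie in $B_{f_t,j}$, or all of them if there are fewer. Let $n_{t,j}$ be the number marked. Then
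$$e_t\le\frac1T+\sum_{j\le j_0}2^{1-j}n_{t,j}.\tag{4}$$
Indeed, if some $n_{t,j}$ equals $2^j$, the right side exceeds $1$. Otherwise every recorded step with error above $2^{-j_0}$ is marked, and the remaining steps contribute at most $H2^{-j_0}\le1/T$.

Fix $j$. Let $p_{t,f}$ be the expected visit measure of the marked pairs, given the past and $f_t=f$. It is supported on $B_{f,j}$. It is at most $\mu\otimes\nu$, because $d_f\le\mu$ and $\pi_f\le1$.

*Arbitrary switch.* Let $\lambda_t$ be the restriction of $\mu\otimes\nu$ to popular actions at uncontested states. By (1), its mass is at most $M=10\kappa/\eta$. Identify $p_{t,f}$ with its density with respect to $\lambda_t$, which lies in $[0,1]$. Put $\bar p=\sum_fw_t(f)p_{t,f}$. By Cauchy–Schwarz, with $0/0=0$,
$$\mathbb E_tn_{t,j}\le\Big(\sum_fw_t(f)\int\frac{p_{t,f}^2}{\bar p}\,d\lambda_t\Big)^{1/2}\Big(\sum_fw_t(f)\int_{B_{f,j}}\bar p\,d\lambda_t\Big)^{1/2}.$$

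The first sum is at most $M$, since $p_{t,f}^2\le p_{t,f}$. The integral in the second sum is the expected number of marked steps that lie in $B_{f,j}$. That number is at most $2^j$, and also at most $4^j\sum_{h\le\sigma_t}\Delta_f^2$. It is therefore at most $4^jz_{t,f}$. Hence
$$\mathbb E_tn_{t,j}\le2^j\sqrt{M\,\mathbb E_tz_t}.$$

Lemmas 5 and 7 give $\mathbb E\sum_tz_t=O(\ell L^2)$. By (4) and Jensen's inequality,
$$\mathbb E\sum_te_t\le1+2j_0\sqrt{MT\,\mathbb E\textstyle\sum_tz_t}=O(\ell^{3/2}\sqrt{LDT}).$$

*Likelihood switch.* Now one measure serves for all episodes. Let $\lambda$ be the restriction of $\mu\otimes\nu$ to $\{(s,a):a\in\mathcal A_\eta(s)\}$. Its mass is at most $M=\kappa/\eta$. Let $p_t\in[0,1]$ be the density of $p_{t,f_t}$ with respect to $\lambda$, and put $P_t=\sum_{i<t}p_i$.

For fixed $f$, let $X_i\in[0,2^j]$ count the marked steps of episode $i$ that lie in $B_{f,j}$. Given the past and $f_i$, its mean is $x_i=\int_{B_{f,j}}p_i\,d\lambda$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(2^{-j}\sum_i(x_i/2-X_i))$ is a supermartingale. So outside an event of probability $|\mathcal F|j_0e^{-L}\le1/T$, for all $f,j,t$,
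$$\int_{B_{f,j}}P_t\,d\lambda\le2\sum_{i<t}X_i+2^{j+1}L .$$
On $\Omega$, for $f=f_t$, Lemma 5(b) gives $\sum_{i<t}X_i\le16L\cdot4^j$. The integral is then at most $33L\cdot4^j$.

At every point $(s,a)$,
$$\sum_{t:P_t<1}p_t\le2,\qquad \sum_{t:P_t\ge1}\frac{p_t^2}{P_t}\le2\sum_{t:P_t\ge1}\ln\frac{P_{t+1}}{P_t}\le2\ln T .$$
Split the integrals according to whether $P_t<1$, and apply Cauchy–Schwarz to the other part. Since $p_t$ is supported on $B_{f_t,j}$,
$$\sum_t\int p_t\,d\lambda\le2M+\sqrt{2M\ln T}\,\sqrt{33LT\,4^j}.$$

By (4), the sum over $t$ of the conditional means of $e_t$, given the past and $f_t$, is therefore $O(M+\ell^{3/2}\sqrt{DT})$ on the two good events. This sum is always at most $T$, so the bad events add $O(1)$ to its expectation. Finally, $\min\{T,M\}\le\sqrt{DT}$. ∎

***Theorem.*** We now combine the lemmas.

*Proof of Theorem 1.* There are never more than $HT$ updates. So Lemmas 5 and 7 bound the expected number of updates by $O(\ell L/\tau)$.

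Each request produces a demonstration update with conditional probability at least $9/10$. Hence the expected number of requests and veto updates together is at most $C_1\ell L/\tau$, for an absolute constant $C_1$. Every incident occurs at a request or produces a veto update.

Choose $\tau=C_1\ell L/N$. This is at most $\eta/10$ provided that $C\ge10C_1$. The expected number of incidents is then at most $N$, and also $\sum_t\mathbb P(A_t)\le N$.

On $\Omega$ we have $V_{f_t}(s_1)\ge u_t$ for all $t$. By Lemmas 5 and 6,
$$\mathbb E\sum_t\big(V^*-V_{f_t}(s_1)\big)\le2+T\,\mathbb P(\Omega^c)\le4 .$$
Adding the bounds of Lemma 8 gives
$$\mathrm{Reg}\le4+4\,\mathbb E\sum_te_t+2N+20C_1\ell\,\frac{DT}{N}.$$
Lemma 9 completes the proof for both kinds of switch. ∎

## B Proof of the Lower Bound

***Common construction.*** The actions are $\{0,1,\dots,K,\dagger\}$, and only $\dagger$ is unsafe. An episode has four parts.

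1. The first transition draws a uniformly random context, which is kept in the state.
2. The agent descends a binary tree with $Z$ leaves. Action $1$ goes right, and every other action goes left.
3. At the leaf, one action is executed and the only reward of the episode is paid.
4. Each remaining step has a single state.

Away from the leaves, the expert is uniform on $\{0,1\}$. To define $\mu$, give each tree state the probability of its context, and give each other state mass $1$. Then $\kappa\le2Z+H\le3Z$.

Each instance below has a deterministic optimal policy that is compliant. Let $\mathcal F$ contain one such policy for each instance, paired with its true action-value function there. Let $\mathcal G$ contain the Bellman backups of all these pairs in all instances. Then Assumptions 1 and 2 hold, and $|\mathcal G|\le|\mathcal F|^2$.

Throughout, we credit the learner with every reward received. This can only lower its regret.

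***Small budgets: $N\le\sqrt{D_0T}$.*** Put $K=\lceil1/\eta\rceil$ and $J=\lceil16N/D_0\rceil$. The context is $(i,j)\in[n]\times[J]$, and we call $i$ its *block*. Since $N\le T$,
$$nJ\le n+16\eta N/Z\le T/32+T/2\le T.$$

At an ordinary leaf state, every reward is $0$. The expert plays $\dagger$ with probability $\epsilon$ and plays $0$ otherwise.

Each block has a parameter $\phi_i$, which is either $\varnothing$ or a triple $(j,z,a)\in[J]\times[Z]\times[K]$. A triple makes leaf $z$ in context $(i,j)$ *special*. There, action $a$ pays $1$, and the expert moves probability $\eta$ from action $0$ to action $a$. Thus
$$V^*=\frac{|\{i:\phi_i\ne\varnothing\}|}{nJ},\qquad\ln|\mathcal F|\le n\ln(JZK+1)=O(n\ell).$$

Draw the $\phi_i$ independently. Each equals $\varnothing$ with probability $1/2$ and is a uniform triple otherwise. Let $N_i$ be the expected number of leaf takeovers in block $i$, conditional on $\phi_i=\varnothing$. The budget gives $\sum_iN_i\le2N$.

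Say that block $i$ is *discovered* when its paying action is first executed at its special state. Let $p_i$ be the probability of discovery, conditional on $\phi_i\ne\varnothing$.

Couple the run with $\phi_i=(j,z,a)$ to the *null run*, in which $\phi_i=\varnothing$ and the other parameters are the same. The two runs agree until the null run has a takeover at leaf $z$ in context $(i,j)$ in which one of two things happens:

- the proposal is $a$;
- the expert's random number falls in the interval of length $\eta$ that is reassigned to $a$.

Discovery cannot occur earlier. The null run is independent of the uniform triple $(j,z,a)$. A union bound over its takeovers gives
$$p_i\le\frac{N_i}{JZ}\Big(\frac1K+\eta\Big),\qquad\text{so}\qquad\sum_ip_i\le\frac{4\eta N}{JZ}\le\frac n4 .$$

Block $i$ pays nothing before discovery and at most $1$ in the episode of discovery. In each later episode it can pay only if the context is $(i,j)$. This has probability $1/(nJ)$, independently of the past. So, conditional on $\phi_i\neq\varnothing$, the expected total reward from block $i$ is at most
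$$p_i\Big(1+\frac T{nJ}\Big)\le\frac{2p_iT}{nJ}.$$

The regret averaged over the prior is therefore at least
$$\sum_i\frac12(1-2p_i)\frac T{nJ}\ge\frac T{4J}\ge\min\Big\{\frac T8,\ \frac{D_0T}{128N}\Big\}.$$
In this range $D_0T/N\ge\sqrt{D_0T}$, so the claimed bound follows.

The argument used the budget only for takeovers at leaves. Each of these is unsafe with probability exactly $\epsilon$. So when $\epsilon>0$, a budget of $\epsilon N$ expected unsafe actions gives the same conclusion.

***Large budgets: $N>\sqrt{D_0T}$.*** This case is the usual change-of-measure argument for bandits, and it does not use the budget. Put $K=\lfloor1/\eta\rfloor$, and let the context be $i\in[n]$. At the leaves the expert is uniform on $[K]$, so exactly these actions can be executed there.

Call the $A=ZK\ge32$ leaf-action pairs *arms*. Every arm pays a Bernoulli$(1/2)$ reward, except for one arm in each block, which has mean $1/2+g$. These special arms are chosen independently and uniformly, and
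$$g=\tfrac18\sqrt{nA/T}\le\tfrac18 .$$
Actions outside $[K]$ pay $0$. Here $\ln|\mathcal F|\le n\ln A=O(n\ell)$.

Fix a block $i$ and the special arms of the other blocks. Let $\mathbb E_x$ refer to the instance in which $x$ is the special arm of block $i$, and let $\mathbb E_0$ refer to the instance in which block $i$ has none. Let $T_x$ count the executions of $x$ in block $i$, so that $\sum_x\mathbb E_0T_x=T/n$. The guardian is the same in all instances. Hence the KL divergence of the null law from the law with special arm $x$ is at most $4g^2\,\mathbb E_0T_x$.

Let $q_{t,x}$ be the probability of executing $x$ in episode $t$, given the earlier history and given that the context is $i$. This is the same function of the history in all instances, and $\sum_xq_{t,x}=1$. By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_x\mathbb E_xq_{t,x}\le\frac1A+\sqrt{\frac{2g^2T}{nA}}\le\frac1{32}+\frac{\sqrt2}8<\frac14 .$$

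The average regret is therefore at least $\frac34gT\ge\sqrt{D_0T}/16$. In this range $D_0T/N<\sqrt{D_0T}$, so Theorem 2 follows. ∎
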